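# Pure Adaptive Search: A Proof of the Linear Bound by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Smith and Zabinsky proved that pure adaptive search attains an $m$-fold improvement, with probability at least $1-\alpha$, within $2(n+1)\ln(m(1+1/\sqrt{\alpha}))$ iterations. Their theorem applies to a bounded convex function with a unique minimizer on a convex body in $\mathbb R^n$. We prove it by comparing the search with a single independent uniform point. By symmetry, that point is at least as good as the $k$th iterate with probability exactly $2^{-k}$. One more line gives the smaller bound $\lceil\log_2(m^n/\alpha)\rceil$ under the same assumptions. The proof computes neither the distribution nor any moment of the objective values.

---

Pure adaptive search draws each new point uniformly from the feasible points that are no worse than the current one. The main theorem of Patel, Smith and Zabinsky [1988, Theorem 3.3] is the iteration bound stated in the abstract. Their proof builds a conical program and shows that it is a stochastically worst case. It then proves that successive error ratios on the cone are independent, computes two moments, and applies Chebyshev's inequality.

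Later analyses are more direct. Zabinsky and Smith [1992] identify the objective values with the records of pure random search and describe them by a Poisson process. The closest work to this note is Schmeiser and Wang [1995], who show that each iteration halves the expected volume of the remaining region, and who improve the original bound. For linear objectives, Dabbene, Shcherbakov and Polyak [2010] obtain geometric convergence in expectation by estimating the minimum of a uniform sample from a convex body.

This note replaces distributional calculations by a comparison of two points. Draw a uniform test point and hold it fixed while the search runs. Given that it is still in the sampling region, it is uniform there, just like the next iterate. It therefore survives each iteration with probability $1/2$. On the other hand, a nearly optimal test point cannot be eliminated until the search is nearly optimal too. These two observations give the theorem, with no worst case program, stochastic ordering, independence of ratios, record process or integral to evaluate.

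Only this short route is offered as a contribution, and its ingredients have precedents. The survival probability $2^{-k}$ is the halving property of Schmeiser and Wang in another form, and it also follows from classical record theory (Arnold, Balakrishnan and Nagaraja [1998]). Adding a sample point and appealing to symmetry is a standard device (e.g., Gärtner and Welzl [2001]). Shrinking a level set toward the minimizer is used in the original proof. Comparing the remaining region with a shrunken copy of the feasible set is the usual way to analyze the center of gravity method (see Bubeck [2015, Section 2.1]). We have not been able to consult the text of Schmeiser and Wang, and we claim no priority for the improved constant. The proof below relies on none of these works.

## 1. Pure Adaptive Search

The problem is

$$\min f(x)\quad\text{subject to } x\in S. \tag{P}$$

Here $S\subset\mathbb R^n$, $n\ge1$, is compact and convex, and it has positive volume, as uniform sampling requires. The function $f$ is bounded and convex on $S$ and has a unique minimizer $x_*$. Put $y_*=f(x_*)$ and $y^*=\sup_S f$, and write

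$$L(y)=\{x\in S: f(x)\le y\}.$$

These level sets are convex and hence Lebesgue measurable.

**Pure Adaptive Search.** Start with $Y_0=y^*$. For $k=0,1,2,\dots$, given $X_1,\dots,X_k$, draw $X_{k+1}$ uniformly from $L(Y_k)$ and put $Y_{k+1}=f(X_{k+1})$.

The standardized error after $k$ iterations is $Z_k=(Y_k-y_*)/(y^*-y_*)$, and an *$m$-fold improvement* is the event $Z_k\le 1/m$. For $m>1$ and $0<\alpha<1$, the quantity to be bounded is

$$K_{\alpha,m}=\min\{k:\Pr(Z_k\le 1/m)\ge 1-\alpha\}.$$

Translating the problem and applying an increasing affine map to $f$ do not affect $Z_k$. We therefore assume from now on that

$$x_*=0,\qquad y_*=0,\qquad y^*=1,$$

so that $Z_k=Y_k$.

## 2. An Independent Test Point

Let $W$ be uniform on $S$ and independent of the whole search. Write $p(y)=\Pr(f(W)\le y)$ for the fraction of the volume of $S$ that lies in $L(y)$. The following lemma contains all the geometry we need.

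**Lemma 2.1:** (a) $p(t)\ge t^n$ for $0\le t\le1$. (b) $\Pr(f(W)=y)=0$ for $0\le y\le 1$.

**Proof:** For $x\in S$ and $0\le t\le 1$, convexity gives $tx\in S$ and $f(tx)\le tf(x)$. Thus $tL(y)\subset L(ty)$, and so

$$p(ty)\ge t^n p(y).$$

Taking $y=1$ gives (a). If $y>0$ and $t<1$, then $\Pr(f(W)=y)\le p(y)-p(ty)\le 1-t^n$, and (b) follows on letting $t\uparrow1$. For $y=0$ it holds because $L(0)=\{0\}$. ∎

In particular the search is well defined, since by induction, almost surely, every $Y_k$ is positive and every $L(Y_k)$ has positive volume.

**Theorem 2.2:** $\Pr(f(W)\le Y_k)=2^{-k}$ for $k=0,1,2,\dots$.

**Proof:** Let $A_k$ be the event $f(W)\le Y_k$. Then $\Pr(A_0)=1$ and $A_{k+1}\subset A_k$. Conditionally on $X_1,\dots,X_k$ and on $A_k$, the points $W$ and $X_{k+1}$ are independent and uniform on the same set $L(Y_k)$. By Lemma 2.1(b) their values tie with probability zero, so by symmetry $f(W)\le f(X_{k+1})$ has conditional probability $1/2$. Hence $\Pr(A_{k+1})=\frac12\Pr(A_k)$. ∎

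## 3. Performance Bounds for Pure Adaptive Search

If the test point achieves an $m$-fold improvement and the search does not, then the test point has survived. This is the whole proof of the next result.

**Theorem 3.1:** For every program (P), every $m>1$ and every $k\ge0$,

$$\Pr(Z_k>1/m)\le m^n\,2^{-k}.$$

**Proof:** Lemma 2.1(a) and the independence of $W$ and $Y_k$ give the first inequality in

$$m^{-n}\Pr(Y_k>1/m)\;\le\;\Pr\big(f(W)\le 1/m<Y_k\big)\;\le\;\Pr\big(f(W)\le Y_k\big)\;=\;2^{-k},$$

and Theorem 2.2 gives the equality. ∎

Only arithmetic remains to reach the bound of Patel, Smith and Zabinsky, over its full range of parameters and with integer rounding included.

**Corollary 3.2:** For every program (P), every $m>1$ and every $0<\alpha<1$,

$$K_{\alpha,m}\;\le\;\big\lceil\log_2(m^n/\alpha)\big\rceil\;\le\;2(n+1)\ln\!\big(m(1+1/\sqrt\alpha)\big).$$

**Proof:** The first inequality is immediate from Theorem 3.1. For the second, put $u=1/\sqrt\alpha$. Since $1/\ln2<3/2$ and $(2u^2)^{3/2}\le4u^3\le(1+u)^4$,

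$$\big\lceil\log_2(m^nu^2)\big\rceil\le\log_2(2m^nu^2)\le\tfrac32\ln(2m^nu^2)\le\tfrac{3n}{2}\ln m+4\ln(1+u).$$

Both $3n/2$ and $4$ are at most $2(n+1)$. ∎

Table 1 compares the two bounds at the parameters used in the original paper.

| Dimension $n$ | Original bound | $\lceil\log_2(m^n/\alpha)\rceil$ |
|---:|---:|---:|
| 1 | 65 | 27 |
| 10 | 357 | 206 |
| 100 | 3,276 | 2,000 |
| 1,000 | 32,460 | 19,939 |
| 10,000 | 324,301 | 199,323 |

Table 1. Bounds on $K_{\alpha,m}$ for $\alpha=0.01$ and $m=10^6$.

## 4. Conclusion

The linear bound for (P) comes from comparing two probabilities. A uniform point achieves an $m$-fold improvement with probability at least $m^{-n}$, and it survives $k$ iterations with probability $2^{-k}$. The dimension enters only through the first of these, and the algorithm only through the second.

The worst case and lognormal theorems of the original paper are not needed for this bound. The Appendix shows that they follow from the same symmetry when several test points are used.

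## Appendix

Nothing here is used in Sections 1–3. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The following law is known from the record description of the search (Zabinsky and Smith [1992]).

**Lemma A.1:** For every program (P) and every $k\ge1$, $p(Y_k)$ has the distribution of $U_1\cdots U_k$.

**Proof:** Repeat the proof of Theorem 2.2 with $r\ge 1$ independent test points. Given $X_1,\dots,X_k$ and that all the test points lie in $L(Y_k)$, they and $X_{k+1}$ are $r+1$ independent uniform points of that set. All the test points survive exactly when $X_{k+1}$ has the largest value, which has probability $1/(r+1)$. Therefore

$$E[p(Y_k)^r]=\Pr\big(\text{all $r$ test points lie in }L(Y_k)\big)=(r+1)^{-k}=E[(U_1\cdots U_k)^r].$$

By the Weierstrass approximation theorem, a distribution on $[0,1]$ is determined by its moments. ∎

In our coordinates, the conical program (Q) of Patel, Smith and Zabinsky minimizes $g(x)=\min\{t\in[0,1]:x\in tS\}$ over $S$. This function is the lower envelope of the convex hull of $(0,0)$ and $S\times\{1\}$. It is convex, vanishes only at $0$, and has supremum $1$. Superscripts will indicate the program being searched. The next statement recovers their Theorems 2.2 and 3.2.

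**Corollary A.2:** For every $k\ge1$, $Z_k^P$ is stochastically no larger than $Z_k^Q$, and

$$E[(Z_k^Q)^s]=\Big(\frac{n}{n+s}\Big)^k\qquad(s>0).$$

Moreover, $Z_k^Q$ is asymptotically lognormal, in the sense that $(n\ln Z_k^Q+k)/\sqrt k$ converges in distribution to a standard normal variable as $k\to\infty$.

**Proof:** The level sets of $g$ are the sets $tS$, so $p(t)=t^n$ for (Q). By Lemma A.1, $Z_k^Q$ has the distribution of $(U_1\cdots U_k)^{1/n}$. For (P), Lemma 2.1(a) gives $Z_k^P\le p(Y_k)^{1/n}$, and the right side has that same distribution by Lemma A.1. This proves the ordering. The moments follow from $E[U_i^{s/n}]=n/(n+s)$. The last claim is the central limit theorem for the variables $\ln U_i$, which have mean $-1$ and variance $1$. ∎
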